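# Adaptation Enlarges the Capacity and Degrees-of-Freedom Regions of the Many-User Y-Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ users who exchange messages through one full-duplex relay. The known capacity-achieving schemes for the linear deterministic version of this network use restricted encoders, whose inputs ignore the received signals. We prove that restricted encoders do not suffice when $K$ is large. We construct a traffic pattern with common and private messages, and then one with private messages only, each with fewer than $3\cdot10^5$ users. On the noiseless binary Y-channel with the same number of levels on all links, an adaptive scheme meets the genie-aided bound for these patterns, whereas every restricted code, linear or not, loses a fixed fraction of the rate. On the single-antenna Gaussian Y-channel with any fixed nonzero gains, restricted codes lose degrees of freedom for the same patterns, so they do not come within a constant gap of capacity. We show that the lost fraction is positive but do not estimate it.

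## I. Introduction

A node that both transmits and listens can let its input depend on what it has heard. Such an encoder is called *adaptive*. An encoder that uses only its own messages is called *restricted*. A basic question of multi-way communication is when the difference matters. It does not matter for the modulo-2 adder two-way channel [1], for the Gaussian two-way channel [2], or for several deterministic two-way networks [3].

In the Y-channel, or multi-way relay channel, all traffic passes through a single relay. The usual approach is to solve the linear deterministic model of [4] and then translate the solution to the Gaussian channel. The multi-pair deterministic network was solved in [5], and the one-sided genie bound was introduced in [6]. Chaaban and Sezgin found the three-user region with private messages [7] and approximated its Gaussian counterpart within a constant gap [8]. Zewail et al. solved the four-user deterministic case [9]. Ibrahim, Nafie and Mohasseb [10], whose paper is our starting point, added common messages to the three-user channel. They gave a greedy scheme based on XORs of message bits, and proposed a sharper converse and the Gaussian channel as the next steps.

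All of these schemes are restricted. Restricted encoders are also optimal for any number of users exchanging all their data over a finite-field relay [11]. The authors of [12] state that restricted cyclic strategies attain the $K$-user degrees-of-freedom (DoF) region with private messages. We return to that statement in Section V.

Adaptation is known to help in other models. Fong and Yeung [13] obtained a gain for a specially constructed two-user relay channel, which led Ong and Johnson to note that their restricted scheme might be suboptimal among adaptive codes [14]. Adaptation is also needed in the three-way channel, where users relay for one another over direct links of unequal strength [15]. The equal-level deterministic Y-channel has no such alternative routes and no noise, and its relay already knows everything that any user hears.

Our main result is that adaptation nevertheless enlarges the capacity region of this channel for large $K$. It also enlarges the DoF region of the Gaussian Y-channel. To our knowledge, neither separation was known. The adaptive users turn ordinary two-way exchanges into the links of a ternary network code. The main work is to prove that no restricted code, however nonlinear, can imitate them.

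Several ingredients come from earlier work. Adding a message to the value of a network link is the device of [16], and matroids are converted into decoding demands in [17]. We remove common messages with a variant of the butterfly of [18]. Obstructions from the field characteristic are known for *linear* codes [17], [19], and ours is based on the T8 configuration used in [19]. We use standard inequalities for entropies of sums [20], [21]; sumset methods appear in other converses in [22], [23]. The main new step, Lemma 6, replaces arbitrary codebooks by approximately additive ones while preserving the rank function that the traffic imposes.

Section II gives the model and the results. Section III constructs the traffic patterns and the adaptive scheme. Section IV proves the upper bounds. Section V discusses consequences and two examples, and Section VI concludes.

## II. System Model

There are $K$ users and a relay $r$. All are full duplex, and the users have no direct links. A *traffic pattern* is a finite set of independent uniform messages, each with one sender and a nonempty set of other users as receivers. A message is *private* if it has one receiver and *common* otherwise. We write $\mathbf W_k$ for the messages sent by user $k$ and $\mathbf W_k^{\rm in}$ for those addressed to it. Logarithms are binary.

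In the *deterministic channel with $n$ levels on every link*, all signals lie in $\mathbb F_2^n$ and
$$Y_r=X_1\oplus\cdots\oplus X_K,\qquad Y_k=X_r .$$
In the *Gaussian channel*,
$$Y_r=\sum_k\rho_kX_k+\eta_r,\qquad Y_k=\rho_kX_r+\eta_k .$$
Here the gains $\rho_k$ are fixed nonzero reals, the noises are independent standard Gaussians, and each node has average power at most $P$.

The relay's input is any function of its past observations. In an adaptive code, the input of user $k$ is a function of $\mathbf W_k$ and its past observations. In a restricted code it is a function of $\mathbf W_k$ alone. After $N$ channel uses, user $k$ decodes $\mathbf W_k^{\rm in}$ from $(\mathbf W_k,Y_k^N)$.

We give all messages of the pattern the same rate. Let $R_{\rm ad}$ and $R_{\rm res}$ be the suprema of the rates achievable with vanishing average error probability by adaptive and by restricted codes. A gap between them separates the two capacity regions.

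**Theorem 1.** *There are a traffic pattern with private messages only and $K<3\cdot10^5$, an integer $D\ge1$ and a real $\varepsilon>0$ such that, on the deterministic channel with any number $n\geq1$ of levels on every link,*
$$R_{\rm ad}=\frac nD,\qquad R_{\rm res}\le\frac n{D+\varepsilon}.$$
*The same holds, with other constants $D$ and $\varepsilon$, for a pattern with common and private messages and $K<4.5\cdot10^4$.*

**Theorem 2.** *For either pattern, with the same $D$ and $\varepsilon$, the Gaussian channel with any fixed nonzero gains satisfies, as $P\to\infty$,*
$$R_{\rm ad}=\frac{\log P}{2D}+O(1),\qquad R_{\rm res}\le\frac{\log P}{2(D+\varepsilon)}+O(1).$$

Both bounds on $R_{\rm res}$ follow from one statement about sums.

**Lemma 1.** *For either pattern there are $\varepsilon>0$ and an integer $\tau\ge1$ with the following property. Let the messages be independent and finitely valued, each of entropy $b>0$. Let $X_k$ be a function of $\mathbf W_k$, with values in an abelian group that has no element of order three. Put $Z=\sum_kX_k$. If*
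$$H(\mathbf W_k^{\rm in}\mid \mathbf W_k,Z)\le\varepsilon b\quad\text{for all }k,\tag{1}$$
*then independent copies $Z_1,\dots,Z_\tau$ of $Z$ satisfy*
$$H(Z_1+\dots+Z_\tau)>(D+\varepsilon)b.\tag{2}$$

Lemma 1 is proved in Section IV, where the proofs of both theorems are completed.

## III. ACHIEVABILITY

### A. Rules and Traffic

A *rule system* consists of a finite set $\mathcal V$ of variables and a set of rules $(u,u')\to v$ on distinct variables. Every variable is the output of at least one rule. A set of variables *generates* everything obtainable from it by applying rules repeatedly.

A rule system defines a traffic pattern with two kinds of users.

- Each variable $v$ has a *hub*. It sends one message $W_v$, addressed to the gates of all rules with output $v$.
- Each rule $(u,u')\to v$ has a *gate*. It sends one private message to hub $u$ and one to hub $u'$. We call these a *tag* of $u$ and a tag of $u'$.

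Let $M$ be the total number of messages. Call the system *ternary of dimension $d$* if some set $B$ of $d$ variables generates $\mathcal V$, and the variables can be assigned vectors over $\mathbb F_3$ with two properties. The vectors of $B$ are linearly independent, and the output vector of each rule is a linear combination of its input vectors. For such a system we put
$$D=M-d.$$

### B. Adaptive Strategy

**Lemma 2.** *For a ternary system of dimension $d$, we have $R_{\rm ad}\ge n/D$ on the deterministic channel and $R_{\rm ad}\ge\frac{1}{2D}\log P-O(1)$ on the Gaussian channel.*

*Proof.* In an *exchange*, two users each contribute an element of a finite abelian group $\Gamma$, and all users learn the sum. Take the messages in $\mathbb F_3^\theta$, where $\theta=\lfloor\log_3|\Gamma|\rfloor$, and identify $\mathbb F_3^\theta$ with an arbitrary subset of $\Gamma$. The additions of $\Gamma$ and $\mathbb F_3^\theta$ need not be related.

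Set $\varphi(v)=W_v$ for $v\in B$, and extend $\varphi$ to all variables by $\mathbb F_3$-linearity in their vectors. For every rule $(u,u')\to v$, the value $\varphi(v)$ is a function of $\varphi(u)$ and $\varphi(u')$. Visit the variables in an order of generation, starting with $B$, and do the following at $v$.

1. If $v\notin B$, the gate that generates $v$ computes $\varphi(v)$ and exchanges it with the message $W_v$ of hub $v$. Hub $v$ now knows $\varphi(v)$.
2. For each tag of $v$, hub $v$ exchanges $\varphi(v)$ with that tag. The hub learns the tag, and the tag's sender learns $\varphi(v)$.

Step 1 is possible because Step 2 has already been performed at both inputs of the gate. At the end every gate knows the values of its inputs, hence the value $\varphi(v)$ of its output. If $v\in B$, this value is $W_v$. Otherwise the gate recovers $W_v$ from the sum announced in Step 1. All demands are met, using one exchange for each message other than $W_v$, $v\in B$. This makes $D$ exchanges.

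On the deterministic channel, an exchange over $\Gamma=\mathbb F_2^{nN}$ takes $N+1$ channel uses. Letting $N\to\infty$ gives the first claim.

On the Gaussian channel, put $\rho=\min_k|\rho_k|$. For large $P$, choose a prime $q$ between $\rho\sqrt P/2$ and $\rho\sqrt P$. An active user $k$ sends a symbol of $\{0,\dots,q-1\}$ divided by $\rho_k$. The relay rounds its observation, reduces it modulo $q$, and sends the result divided by $\rho$. Each user rescales, rounds and reduces modulo $q$. The power constraints hold, and each user sees the sum over $\mathbb F_q$ plus i.i.d. noise of entropy at most a constant $c$ independent of $P$.

At any rate below $\log q-c$, a random parity-check matrix identifies each user's typical noise sequence with probability tending to one. Hence one linear code serves all $K$ users. Take this code as $\Gamma$, as in [24]. There are only $D$ exchanges, so the total error probability vanishes. ∎

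### C. A Pattern with Common Messages

Let $\Lambda=\mathbb F_3^5$ have basis $a,c_1,\dots,c_4$, and put
$$e_j=a+\sum_{i\ne j}c_i\qquad(1\le j\le4).$$
Write $C=\{c_1,\dots,c_4\}$, $E=\{e_1,\dots,e_4\}$ and $\Omega=\{a\}\cup C\cup E$. The nine elements of $\Omega$ are called *labels*. For $\alpha\subseteq\Omega$, let $r(\alpha)$ be the dimension of its span.

Adjoin to $\Lambda$ new independent vectors $x_\sigma,w_{\sigma\ell},z_\ell$, where $\sigma\in\{1,2\}$ and $\ell\in\Omega$. The resulting space has dimension $5+2+18+9=34$.

The *net* $\mathcal N(u,v,\ell)$ has nine *points*, in the three classes
$$u+\langle\ell\rangle,\qquad v+\langle\ell\rangle,\qquad -u-v+\langle\ell\rangle .$$
Its nine *lines* are the zero-sum triples with one point in each class. For each label $\ell$ and each $\sigma$, take

- the *inner net* $\mathcal N(w_{\sigma\ell},z_\ell,\ell)$;
- the 81 distinct *outer nets* $\mathcal N(x_\sigma+\lambda,w_{\sigma\ell},\ell)$, $\lambda\in\Lambda$.

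The lines of these nets are said to have label $\ell$. Altogether there are 13,284 lines on a set $\Pi$ of 4,995 points.

The *first system* has the points as its variables. Each line gives three rules, which produce any one of its points from the other two. The pattern has 44,847 users.

Two points of one class and one point of a second class generate a whole net. Indeed, they give two points of the third class, then the whole second class, and then the rest. This has the following consequence.

**Propagation.** *Fix $\sigma$ and sets $\beta\subseteq\alpha\subseteq\Omega$ with $\alpha\subseteq\operatorname{span}\beta$. Suppose a set contains*

- *a point $p\in x_\sigma+\Lambda$;*
- *a point of $w_{\sigma\ell}+\langle\ell\rangle$ and a point of $z_\ell+\langle\ell\rangle$, for each $\ell\in\alpha$;*
- *a second point of $z_\ell+\langle\ell\rangle$, for each $\ell\in\beta$.*

*Then it generates $p+\operatorname{span}\beta$ and the nets $\mathcal N(w_{\sigma\ell},z_\ell,\ell)$, $\ell\in\alpha$.*

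To see this, first take $\ell\in\beta$. The inner net is generated, and with it the class $w_{\sigma\ell}+\langle\ell\rangle$. Through the outer nets, the generated part of $x_\sigma+\Lambda$ is therefore invariant under adding $\ell$. So it contains $p+\operatorname{span}\beta$. For any $\ell\in\alpha$ we now have $p$ and $p+\ell$. An outer net gives $w_{\sigma\ell}+\langle\ell\rangle$, and the inner net follows.

A *seed* is a set of 34 points chosen as follows. Take one point from each of the sets $x_\sigma+\Lambda$, $w_{\sigma\ell}+\langle\ell\rangle$ and $z_\ell+\langle\ell\rangle$. Then choose a basis $\beta\subseteq\Omega$ of $\Lambda$, and add a second point of $z_\ell+\langle\ell\rangle$ for each $\ell\in\beta$.

By propagation with $\alpha=\Omega$, a seed generates all inner nets and both sets $x_\sigma+\Lambda$, hence all of $\Pi$. It is therefore a basis of the ambient space, and the first system is ternary of dimension $d=34$. Note also that every line has two points in some seed.

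### D. A Pattern with Private Messages Only

The *second system* replaces the rules that produce a point $p$. Let $L_1,\dots,L_m$ be the lines through $p$. Introduce variables $p^1,\dots,p^m$, and variables $o_s,y_s,y_s'$ for $2\le s\le m$, all specific to $p$. Identify $o_m$ with $p$, and write $o_1=p^1$.

If $L_s=\{p,p',p''\}$, include the rule $(p',p'')\to p^s$. For $2\le s\le m$, include
$$(o_{s-1},y_s)\to y_s',\qquad (p^s,y_s')\to y_s,\qquad (y_s,y_s')\to o_s.\tag{3}$$
Each variable is now the output of exactly one rule, so every message is private. There are 144,423 variables and 288,846 users.

Call each pair $\{y_s,y_s'\}$ a *switch*, and let $\omega$ be the total number of switches. A *key* $\kappa$ consists of one variable from each switch. Its part at $p$ is denoted by $\kappa_p$. We say that $\kappa_p$ *suits* $L_s$ if it selects $y_s'$ (when $s\ge2$) and selects $y_{s'}$ for all $s'\ne s$. The rules give two facts.

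- If $\kappa_p$ suits $L_s$, then $p^s$ and $\kappa_p$ generate $o_s,\dots,o_m=p$.
- The set $\Pi$ together with any key generates every variable.

Suppose now that $B\subseteq\Pi$ generates $\Pi$ in the first system. Choose $\kappa$ so that, at each point outside $B$, it suits the line through which that point is reached. At the points of $B$ it may be arbitrary. Then $B\cup\kappa$ generates the whole second system.

Assign the vector $p$ to each $p^s$ and $o_s$, a new independent vector to each $y_s$, and the vector $y_s+p$ to $y_s'$. All rules are linear, and the vectors span a space of dimension $34+\omega$. A seed with a suitable key is a generating set of this size, hence a basis. The second system is therefore ternary of dimension $d=34+\omega$.

## IV. UPPER BOUNDS FOR ADAPTIVE AND RESTRICTED ENCODERS

### A. Genie-Aided Bound

Give a decoder $Y_r^N$, the $d$ messages $W_v$ of a generating set, and, in the Gaussian case, the downlink noises. It can reconstruct what every user hears. By imitating a hub whose message it knows, it learns the tags addressed to that hub. By imitating a gate whose two tags it knows, it learns the message of the output hub. It thus decodes all $D$ remaining messages.

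The side information is independent of those messages. Fano's inequality gives $DR_{\rm ad}\le n$ in the deterministic case and
$$DR_{\rm ad}\le\tfrac12\log\Big(1+\big(\textstyle\sum_k|\rho_k|\big)^2P\Big)$$
in the Gaussian case. With Lemma 2, this proves both formulas for $R_{\rm ad}$.

### B. Entropies Forced by the Traffic

Suppose that Lemma 1 is false. Then for every integer $i\ge1$ there is an instance satisfying (1) and violating (2) with $\varepsilon=1/i$ and $\tau=i$. For a set $A$ of messages and a vector $\mu\in\mathbb Z_{\ge0}^K$, define
$$h(A)=\lim\frac{H(A\mid Z)}b,\qquad g(\mu)=\lim\frac1bH\Big(\sum_k\sum_{j=1}^{\mu_k}X_k^{(j)}\Big),$$
where the $X_k^{(j)}$ are independent copies of the $X_k$. Adding an independent summand cannot decrease entropy, so the second ratio is at most $D+1/i$ once $i\ge\max_k\mu_k$. We pass to a diagonal subsequence along which all these limits exist. Then $g\le D$. The function $h$ is monotone and submodular, and is at most 1 on single messages.

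Juxtaposition of sets denotes union. For a set function $f$, write
$$f(A\mid B)=f(AB)-f(B),\qquad I_f(A;A'\mid B)=f(A\mid B)-f(A\mid A'B).$$
We omit $B$ from $I_f$ when it is empty. Submodularity and monotonicity give $h(ABJ_1)+h(ABJ_2)\ge h(AB)+h(BJ_1J_2)$, that is,
$$h(A\mid B)\le h(A\mid BJ_1)+h(A\mid BJ_2)+I_h(J_1;J_2\mid B).\tag{4}$$

We say that $B$ *determines* $A$ if $h(A\mid B)=0$. Two sets are *equivalent* if each determines the other. A set $A$ is *independent* if $h(A)=|A|$, and its subsets are then independent too.

Identify each variable $v$ with its message $W_v$. By (1), a variable determines its tags, and the two tags sent by a gate determine its output. So the inputs of each rule determine its output. Since $\lim H(Z)/b\le D$, we also have $h(\mathcal V)\ge M-D=d$. Therefore every generating set of $d$ variables is independent. In particular, seeds are independent in both systems.

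**Lemma 3.** *In both systems, any two points of a line determine the third. In the second system, $h(\kappa\mid\Pi)=\omega$ for every key $\kappa$, and the variables $p^s$ and $o_s$ at $p$ are equivalent to $p$.*

*Proof.* Only the second system needs an argument. Let $L=\{p,p',p''\}$. Take a seed containing two points of $L$, and replace those two by $p',p''$. The resulting set $B$ of 34 points generates $\Pi$ in the first system, with $p$ reached first, through $L$. Choose a key as in Section III-D, with both $\kappa_p$ and $\kappa_{p'}$ suiting $L$. Then $B\cup\kappa$ is independent.

The set $\{p',p''\}\cup\kappa_p$ determines $p$. Also $\{p,p''\}\cup\kappa_{p'}$ determines $p'$, so
$$h(L\kappa_{p'})\le2+|\kappa_{p'}|=h(p'p''\kappa_{p'}).$$
Thus $\{p',p''\}\cup\kappa_{p'}$ determines $p$ as well. Applying (4) with $J_1=\kappa_p$ and $J_2=\kappa_{p'}$ gives $h(p\mid p'p'')=0$.

It follows that a seed determines $\Pi$, so $h(\Pi)=34$. Since $\Pi\cup\kappa$ generates $\mathcal V$, we get $h(\kappa\mid\Pi)=\omega$ for every key.

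If $v=p^s$, let $\kappa'=\emptyset$ and let $\kappa''$ be the part of a key at $p$ that suits $L_s$. If $v=o_s$, let $\kappa'=\{y_2,\dots,y_s\}$ and $\kappa''=\{y_{s+1},\dots,y_m\}$. In both cases $\Pi\kappa'$ determines $v$, the set $v\kappa''$ determines $p$, and $I_h(\kappa'';\Pi\kappa')=0$. Hence $I_h(\kappa'';\Pi\kappa'\mid v)=0$, and (4) gives $h(p\mid v)=0$. As $h(v)\le1=h(p)$, the two are equivalent. ∎

For $\alpha\subseteq\Omega$, let $\mathcal P_\alpha=\bigcup_{\ell\in\alpha}(z_\ell+\langle\ell\rangle)$. Let $\mathcal Q_\alpha$ be the set of points of the inner nets with labels in $\alpha$.

**Lemma 4.** *For all $\alpha\subseteq\Omega$ and $\ell\in\Omega$:*

1. $h(\mathcal P_\alpha)=r(\alpha)+|\alpha|$ *and* $h(\mathcal Q_\alpha)=r(\alpha)+3|\alpha|$.
2. $h(L\mid\mathcal P_\alpha)=2$ *for every line $L$ other than the inner lines with labels in $\alpha$.*
3. $h(L\mid\mathcal Q_\ell)=2$ *for every line $L$ whose label is not $\ell$.*

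*Proof.* Let $\beta\subseteq\alpha$ be a basis of $\operatorname{span}\alpha$, and put
$$B_0=\{z_\ell:\ell\in\alpha\}\cup\{z_\ell+\ell:\ell\in\beta\},\qquad J_\sigma=\{x_\sigma\}\cup\{w_{\sigma\ell}:\ell\in\alpha\}.$$
By propagation and Lemma 3, each of $B_0J_1$ and $B_0J_2$ determines $\mathcal P_\alpha$. The set $B_0J_1J_2$ lies in a seed, so $I_h(J_1;J_2\mid B_0)=0$. By (4), $B_0$ is equivalent to $\mathcal P_\alpha$. Hence
$$B_1=B_0\cup\{w_{1\ell},w_{2\ell}:\ell\in\alpha\}$$
is equivalent to $\mathcal Q_\alpha$. Both $B_0$ and $B_1$ are independent, which proves part 1.

An outer line has a point in some $x_\sigma+\Lambda$ and a point in a $w$-class. An inner line has a point in a $w$-class and a point in a $z$-class. In part 2, these two points are outside $B_0$ and lie together with $B_0$ in a seed. In part 3 the same is true of $B_1$, formed for $\alpha=\{\ell\}$. The two points determine the line, so both parts follow. ∎

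We now pass from points to users. For a set $T$ of users, let $M(T)$ be the number of messages that they send, and let $h(T)$ be the value of $h$ on those messages. A user $k\notin T$ is *free of $T$* if $h(k\mid T)=M(k)$. A function of $\alpha\subseteq\Omega$ is *additive* if it is the sum of its values on the singletons in $\alpha$.

**Lemma 5.** *There are sets of users $T_\ell\subseteq S_\ell\subseteq G_\ell$, with the $G_\ell$ pairwise disjoint, such that the unions $T_\alpha$ and $S_\alpha$ over $\ell\in\alpha$ satisfy:*

- *(A) every user outside $S_\alpha$ is free of $T_\alpha$;*
- *(B) every user outside $G_\ell$ is free of $S_\ell$;*
- *(C) both $h(T_\alpha)-r(\alpha)$ and $h(S_\alpha)-r(\alpha)$ are additive.*

*Proof.* By Lemma 3, the three variables of any rule are, up to equivalence, either a line or a triple $\{p,y_s,y_s'\}$. In both cases any two members determine the third, and the triple has $h=2$. So any two members are independent.

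Let $\tilde u$ be the tag of $u$ sent by the gate $(u,u')\to v$. The pair $\tilde u,u'$ determines $v$, so $h(\tilde u)\ge h(v\mid u')=1$. As $u$ determines $\tilde u$, the two are equivalent.

Attach to a line its three gates. Attach to a point $p$ its hub and, in the second system, the hubs of the other variables at $p$ and the gates (3). The messages of a user attached to a line are equivalent to two points of that line. Those of a user attached to $p$ are equivalent to $p$, or to one or two members of a triple $\{p,y_s,y_s'\}$, with one member for each message. Define the three sets as follows.

- $T_\ell$ consists of the hubs of the three points of $\mathcal P_\ell$.
- $S_\ell$ consists of the users attached to inner lines of label $\ell$ or to points of $\mathcal Q_\ell$.
- $G_\ell$ consists of the users attached to lines of label $\ell$ or to points that lie only on such lines.

The inclusions and the disjointness are immediate. The messages of $T_\alpha$ are $\mathcal P_\alpha$. Those of $S_\alpha$ are equivalent to $\mathcal Q_\alpha$ together with any variables $y_s$ at its points. By Lemma 3, each $y_s$ contributes exactly 1 to $h$, given any collection of points and other variables $y_{s'}$. Part 1 of Lemma 4 now gives (C).

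A user outside $S_\alpha$ is attached to a line covered by part 2 of Lemma 4, or to a point $p$ of such a line. In the latter case $h(p\mid\mathcal P_\alpha)=1$, so $h(p\,y_sy_s'\mid\mathcal P_\alpha)=2$ for every switch at $p$. This gives (A). The same argument with part 3 gives (B), because the switches at $p$ are distinct from those at $\mathcal Q_\ell$. ∎

### C. Sums of Repeated Codewords

A codebook need not resemble a subgroup. A sum of many independent codewords does, in the sense that its entropy is bounded and eventually almost stops growing. We show that passing to such sums preserves the rank function $r$.

For independent $X,Y,V$, data processing gives the inequality of [20], [21]:
$$H(X+Y+V)-H(Y+V)\le H(X+V)-H(V).\tag{5}$$
Hence $g(\mu\mid\mu'):=g(\mu+\mu')-g(\mu')$ is nonnegative and nonincreasing in $\mu'$.

We identify a set of users with its indicator vector, so that $tS$ stands for $t$ independent codewords from each user in $S$. Let $\mathcal K$ be the set of all users. Since $X_k$ depends on $\mathbf W_k$ alone,
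$$H(Z\mid \mathbf W_k,\ k\in T)=H\Big(\sum_{k\notin T}X_k\Big).$$
This is where the encoders must be restricted. The chain rule gives
$$g(T^c)=g(\mathcal K)+h(T)-M(T).\tag{6}$$
If $k$ is free of $T$, then (6) gives $g(T^c\setminus k)=g(T^c)$. Therefore
$$g(k\mid\mu)=0\quad\text{whenever $k$ is free of $T$ and }\mu\ge T^c.\tag{7}$$

**Lemma 6.** *For every integer $t\ge1$, the function $g(tS_\alpha^c)-g(\mathcal K)-r(\alpha)$ is additive in $\alpha$.*

*Proof.* Put
$$\Delta(\alpha)=g(tS_\alpha^c)-g(S_\alpha^c),\qquad \Delta'(\alpha)=g(T_\alpha^c)-g(tS_\alpha^c).$$
By (6) and (C), the sum $\Delta+\Delta'$ is additive, and it suffices to show that $\Delta$ is additive. We prove that each of $\Delta(\alpha)$ and $\Delta'(\alpha)$ is at least the sum of its singleton values. Equality must then hold for both. Order $\alpha$ arbitrarily. All sums below run over labels in $\alpha$.

Let $\mu_\ell=(t-1)(G_\ell\setminus S_\ell)$. By (B) and (7),
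$$\Delta(\ell)=g\big(\mu_\ell\mid S_\ell^c+(t-1)G_\ell^c\big).$$
The $G_\ell$ are disjoint, so $S_\alpha^c+\sum_\ell\mu_\ell\le tS_\alpha^c$ and
$$S_\alpha^c+\sum_{\ell'<\ell}\mu_{\ell'}\le S_\ell^c+(t-1)G_\ell^c .$$
It follows that
$$\Delta(\alpha)\ge\sum_\ell g\Big(\mu_\ell\,\Big|\,S_\alpha^c+\sum_{\ell'<\ell}\mu_{\ell'}\Big)\ge\sum_\ell\Delta(\ell).$$

Next let $\nu_\ell=S_\ell\setminus T_\ell$. By (A) and (7), $g(T_\alpha^c)=g(tS_\alpha^c+\sum_\ell\nu_\ell)$. Also $tS_\alpha^c+\sum_{\ell'<\ell}\nu_{\ell'}\le tS_\ell^c$. Hence
$$\Delta'(\alpha)=\sum_\ell g\Big(\nu_\ell\,\Big|\,tS_\alpha^c+\sum_{\ell'<\ell}\nu_{\ell'}\Big)\ge\sum_\ell g(\nu_\ell\mid tS_\ell^c)=\sum_\ell\Delta'(\ell).$$
This proves the lemma. ∎

### D. A Sumset Inequality

**Lemma 7.** *Let $U_0$ and $U_\ell$, $\ell\in\Omega$, be independent finitely valued random elements of an abelian group with no element of order three. For $\gamma\subseteq\Omega$, let $V_\gamma,V_\gamma'$ be independent copies of $U_0+\sum_{\ell\in\gamma}U_\ell$. Put*
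$$F(\gamma)=H(V_\gamma),\qquad\delta=\max_\gamma\big[H(V_\gamma+V_\gamma')-H(V_\gamma)\big].$$
*Then*
$$I_F(a;E)\le\sum_{j=1}^4I_F(ae_j;E\setminus e_j\mid c_j)+I_F(a;C)+28\delta.\tag{8}$$

*Proof.* Let $\Theta=U_0+U_a+\sum_jU_{e_j}$. For a finitely valued random element $\xi$, define
$$\|\xi\|_\gamma=H(\xi+V_\gamma\mid\Theta)-F(\gamma),$$
with $V_\gamma$ independent of $(\xi,\Theta)$. It plays the role of the entropy of $\xi$ modulo $V_\gamma$. We need five properties.

*(i)* Adding $\pm\Theta$ to $\xi$ does not change $\|\xi\|_\gamma$. By (5), enlarging $\gamma$ does not increase it. If $\xi$ is distributed as a subsum of $U_0+\sum_{\ell\in\gamma}U_\ell$, then $\|\xi\|_\gamma\le\delta$.

*(ii)* For arbitrarily dependent $\xi,\xi'$, we have $\|\xi+\xi'\|_\gamma\le\|\xi\|_\gamma+\|\xi'\|_\gamma+\delta$. Indeed,
$$\begin{aligned}H(\xi+\xi'+V_\gamma\mid\Theta)&\le H(\xi+\xi'+V_\gamma+V_\gamma'\mid\Theta)\\&\le H(V_\gamma+V_\gamma')+I(\xi,\xi';\,\xi+V_\gamma,\ \xi'+V_\gamma'\mid\Theta)\\&\le F(\gamma)+\delta+\|\xi\|_\gamma+\|\xi'\|_\gamma .\end{aligned}$$

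*(iii)* We have $\|-\xi\|_\gamma\le\|\xi\|_\gamma+\delta$. The entropic Ruzsa triangle inequality [21] states that
$$H(X-V)+H(Y)\le H(X-Y)+H(Y-V)$$
for independent $X,Y,V$. Apply it, given $\Theta$, with $X=V_\gamma$, $Y=-V_\gamma'$ and $V=\xi$.

*(iv)* For disjoint $\alpha,\beta,\gamma$,
$$\|\xi\|_\gamma\le\|\xi\|_{\alpha\gamma}+\|\xi\|_{\beta\gamma}+I_F(\alpha;\beta\mid\gamma).$$
Indeed, (5) gives
$$H(\xi+V_\gamma\mid\Theta)+H(\xi+V_{\alpha\beta\gamma}\mid\Theta)\le H(\xi+V_{\alpha\gamma}\mid\Theta)+H(\xi+V_{\beta\gamma}\mid\Theta),$$
and the second term on the left is at least $F(\alpha\beta\gamma)$.

*(v)* We have $\|\xi\|_\emptyset\le\|3\xi\|_\emptyset+6\delta$, where $3\xi=\xi+\xi+\xi$. Multiplication by 3 is injective, so
$$H(\xi+V_\emptyset\mid\Theta)=H(3\xi+3V_\emptyset\mid\Theta)\le F(\emptyset)+\|3\xi+3V_\emptyset\|_\emptyset .$$
Now use (ii) three times, together with $\|V_\emptyset\|_\emptyset\le\delta$.

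Write $I_j=I_F(ae_j;E\setminus e_j\mid c_j)$ and $\xi_j=U_a+U_{e_j}$. By (i), $\|\xi_j\|_{ae_j}\le\delta$. Since $\xi_j-\Theta=-(U_0+\sum_{i\ne j}U_{e_i})$, properties (i) and (iii) give $\|\xi_j\|_{E\setminus e_j}\le2\delta$. By (i) and (iv),
$$\|\xi_j\|_C\le\|\xi_j\|_{c_j}\le I_j+3\delta.$$
The identity $3U_a=\sum_j\xi_j+U_0-\Theta$, with (i) and (ii), now yields
$$\|3U_a\|_C\le\sum_jI_j+17\delta.$$
The same two properties give $\|3U_a\|_a\le5\delta$. Applying (iv) and then (v), we obtain
$$\|U_a\|_\emptyset\le\sum_jI_j+I_F(a;C)+28\delta.$$
On the other hand, data processing gives
$$H(U_a+V_\emptyset\mid\Theta)\ge F(a)-I(U_a;\Theta)=F(a)-F(aE)+F(E).$$
So $\|U_a\|_\emptyset\ge I_F(a;E)$, and (8) follows. ∎

### E. Completion of the Proofs

*Proof of Lemma 1.* Fix $t$. In each instance of our sequence, apply Lemma 7 with $U_\ell$ the sum of codewords with multiplicities $tS_\ell$, and $U_0$ the sum with multiplicities $tS_\Omega^c$. Then
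$$\frac{F(\gamma)}b\to g(tS_{\Omega\setminus\gamma}^c),\qquad \frac\delta b\to\delta_t:=\max_\alpha\big[g(2tS_\alpha^c)-g(tS_\alpha^c)\big].$$
Constant and additive terms cancel in $I_F(\alpha;\beta\mid\gamma)$ when the three sets are disjoint. By Lemma 6,
$$\frac1bI_F(\alpha;\beta\mid\gamma)\to I_r\big(\alpha;\beta\mid\Omega\setminus(\alpha\beta\gamma)\big).$$
Thus (8) becomes
$$I_r(a;E\mid C)\le\sum_{j=1}^4I_r(ae_j;E\setminus e_j\mid C\setminus c_j)+I_r(a;C\mid E)+28\delta_t .$$
We evaluate the terms in $\Lambda$.

- Modulo $C$, every $e_j$ equals $a\ne0$. The left side is therefore 1.
- Modulo $C\setminus c_j$, we have $e_j=a$ and $e_i=a+c_j$ for $i\ne j$. These two vectors are independent, so each term of the sum is 0.
- We have $\sum_je_j=4a+3\sum_jc_j=a$, so $I_r(a;C\mid E)=0$.

Hence $1\le28\delta_t$ for every $t$. But $g(tS_\alpha^c)$ is nondecreasing in $t$ and at most $D$, so $\delta_t\to0$. This contradiction proves the lemma. ∎

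*Proof of Theorem 1.* It remains to bound $R_{\rm res}$. Take restricted codes of rate $R>0$ with vanishing error, and put $b=\log\lceil2^{NR}\rceil$. Apply Lemma 1 to the codewords in $\mathbb F_2^{nN}$, so that $Z=Y_r^N$. Everything a user hears is a function of $Z$. Fano's inequality therefore gives (1) for large $N$. The left side of (2) is at most $nN$, so $(D+\varepsilon)R\le n$. ∎

*Proof of Theorem 2.* Again only $R_{\rm res}$ remains. Let $P\geq1$, take restricted codes as above, and apply Lemma 1 to the vectors $\lfloor\rho_kX_k^N\rfloor\in\mathbb Z^N$, with sum $Z$. Each coordinate of $Y_r^N-Z$ is a number in $[0,K)$ plus independent Gaussian noise. Writing $\mathbf W$ for all messages, we get
$$I(\mathbf W;Y_r^N\mid Z)\le Nc',\qquad c'=\tfrac12\log(1+K^2).$$
With restricted encoders, $\mathbf W\to Y_r^N\to Y_k^N$ is a Markov chain. Fano's inequality gives
$$H(\mathbf W_k^{\rm in}\mid\mathbf W_k,Z)\le Nc'+o(N).$$
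So either $R\le c'/\varepsilon$, or (1) holds for large $N$.

The integer vector $Z_1+\dots+Z_\tau$ has average second moment $O(P)$ per coordinate, with a constant that depends only on $\tau$, $K$ and the gains. An integer variable of second moment $s$ has entropy at most $\frac12\log\big(2\pi e(s+\frac1{12})\big)$. By concavity, the left side of (2) is at most $N(\frac12\log P+O(1))$. In both cases $(D+\varepsilon)R\le\frac12\log P+O(1)$. ∎

## V. Discussion

The gain in Theorem 1 requires nonlinear adaptation. Suppose that the users' encoders are adaptive and $\mathbb F_2$-linear. Each input is then a function of the user's messages plus a function of the relay's past signals. The users can omit the second term, and the relay can add it to its own observation. This gives a restricted code with the same performance. Hence binary linear schemes, including any extension of the XOR strategies in [7], [9], [10], cannot attain the $K$-user capacity region for all $K$.

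*Example 1:* Take a single line $\{p,p',p''\}$ with its three rules. There are six users and nine private messages, and $D=7$. The adaptive strategy uses four exchanges to distribute the values of $p$ and $p'$, one to give the value of $p''$ to its hub, and two to distribute that value. A restricted code does equally well. It sends the six XORs of a tag with the corresponding hub message, and also $W_p\oplus W_{p'}\oplus W_{p''}$. This is possible because one line can be realized in every characteristic. The nine labels of Section III-C cannot, and the nets around them make this obstruction apply to nonlinear codes.

*Example 2:* Take the variables $v\in\mathbb Z_5$ and the rules $(v-1,v+1)\to v$. There are ten users and fifteen private messages. Each adjacent pair of variables gives a directed cycle of four messages, and each message lies on at most two of these five cycles. An acyclic set therefore has at most 12 messages, so the genie-aided bounds allow $1/12$ DoF per message. A cyclic strategy saves one dimension per unit of flow on a directed cycle. Every directed cycle contains at least two of the five hub messages, so the saving is at most $5/2$ per unit rate. Cyclic strategies thus give at most $1/12.5$ DoF per message.

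Theorem 1 of [12] states that the genie-aided bounds give the $K$-user DoF region when the relay has no more antennas than each user, and its proof uses restricted cyclic strategies. Example 2 shows that those strategies already fall short with ten users. Our Theorem 2 holds for complex gains as well, by treating real and imaginary parts as separate coordinates and replacing $\frac12\log P$ by $\log P$. For large $K$, no other restricted strategy can therefore attain those bounds.

Our results have clear limits. The number of users has not been optimized. The limiting argument gives no numerical value of $\varepsilon$, and we do not claim that the gain is large. The theorems also do not determine the three-user region studied in [10].

## VI. CONCLUSIONS

With sufficiently many users, adaptation strictly enlarges the capacity region of the equal-level binary Y-channel and the DoF region of the single-antenna Gaussian Y-channel. This holds with common and private messages, and also with private messages alone. An exact deterministic solution, or a constant-gap Gaussian solution, that covers every number of users must therefore let the users respond to what they hear. We leave open the smallest number of users for which this is necessary, and the largest possible gain.
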